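# Planning Complexity of the Mean-Variance Tradeoff of Parametric Regret

Claude

*Autonomous unpublished manuscript*

**Abstract— We consider a Markov decision process whose rewards depend on $d$ random parameters, and look for the strategy that best trades off the mean and the variance of its parametric regret. This strategy is computed by solving the process for a number of parameter values and fitting a quadratic program to the results. We ask how many such solutions are needed to come within a factor $1+\epsilon$ of the optimum. For independent log-concave parameters, which cover uniform priors on intervals and all Gaussian priors, the answer is $\Theta(\sqrt d/\epsilon)$. The upper bound does not depend on the number of states, the horizon or the scale of the rewards, and it improves on the $O(d/\epsilon)$ given by optimal regression methods. The lower bound holds for adaptive methods, down to exponentially small $\epsilon$. Independence cannot be dropped: for the uniform prior on an ellipsoid the answer is $\Theta(d/\epsilon)$.**

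## I. Introduction

When the rewards of a Markov Decision Process (MDP) are uncertain, a strategy can be judged by how far it falls short of the strategy that would have been chosen had the rewards been known. Xu and Mannor [1] call this shortfall the *parametric regret* and propose two criteria based on it. One is minimax regret (see also [2]). The other places a prior on the rewards and minimizes a convex combination of the mean and the variance of the regret. Its solution is the *Optimal Mean-Variance Tradeoff of Regret* (OMVTR) strategy.

The OMVTR strategy solves a convex quadratic program whose coefficients are integrals of the optimal value against the prior. In [1] they are estimated by Monte Carlo. Each sample requires solving an entire MDP, which we term a *planning call*. It is therefore natural to ask how many calls the criterion requires.

Two bounds are available. Theorem 5.4 of [1] gives additive error $\epsilon$ with a number of calls that grows as $\epsilon^{-2}$, as the fourth power of both the horizon and the reward range, and as the logarithm of the size of the MDP. An additive guarantee says little when the regret is small compared with the rewards. For a relative guarantee, one can view the unknown coefficients as a least-squares fit in $d$ variables. The active regression method of Chen and Price [3] then gives a factor $1+\epsilon$ with $O(d/\epsilon)$ calls, a rate they prove optimal for regression from function values.

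A planning call, however, returns a strategy as well as a value, and the optimal value is convex in the parameters. We show that these two facts allow far fewer calls than there are parameters. Our contributions are as follows.

- In Section II we reduce the problem to estimating a single vector. As a by-product, Thompson sampling [4] minimizes the variance of the regret in every MDP if and only if the prior is Gaussian.
- In Section III we show that $\Omega(\sqrt d/\epsilon)$ calls are necessary for every independent log-concave prior, and $\Omega(d/\epsilon)$ for the uniform prior on an ellipsoid. The exponent $1/2$ cannot be improved even for MDPs of size polynomial in $d$.
- In Section IV we prove our main result: $O(\sqrt d/\epsilon)$ non-adaptive calls suffice for every independent log-concave prior, simultaneously for all tradeoff weights. The proof rests on a reverse Poincaré inequality for convex functions, with constant of order $\sqrt d$.

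Several ideas come from earlier work. The integration by parts is Stein's [5]. A different optimization property of Thompson sampling appears in [6]. Bobkov and Houdré [7] proved a weighted reverse Poincaré inequality for convex functions of one Gaussian variable. Our scale $\sqrt d$ is the square of the maximal Gaussian perimeter of a convex set, found by Ball [8] and Nazarov [9], and our first hard instance is a randomly translated relative of Nazarov's polytope. Its analysis borrows from superconcentration [10] and from the van Trees inequality [11]. The second hard instance is a hierarchical lattice, as in [12].

We point out that the lower bounds count planning calls. They are not running-time bounds for algorithms that inspect the MDP in other ways. We treat one-dimensional sampling and integration as exact, and do not optimize constants.

### A. Preliminaries and Notations

The MDP has finite state and action sets, known dynamics and a known initial distribution. Its horizon is finite, or infinite with discounting. The expected discounted state-action frequencies of all strategies form a polytope $\mathcal X$, and a strategy can be recovered from each point of $\mathcal X$ [13]. The reward vector is
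$$r=r_0+Bz,$$
where $z\in\mathbb R^d$ has a known law $\mu$ with a density, mean zero and identity covariance.

The prior is *independent log-concave* if the coordinates of $z$ are independent and have log-concave densities. This includes rewards that are independent and uniform on intervals, independent Beta rewards with parameters at least one, and Gaussian rewards with any covariance.

For a strategy $\pi$ with frequency vector $x$, let $y(\pi)=B^\top x$, and let $\mathcal Y=B^\top\mathcal X$. The optimal value
$$f(z)=\max_{x\in\mathcal X}\,(r_0+Bz)^\top x$$
is convex and piecewise affine. The regret of $\pi$ is $f(z)-r_0^\top x-z^\top y(\pi)$. As in [1], its mean and variance over $z$ are denoted $E^R(\pi)$ and $\mathrm{Var}^R(\pi)$. For $\lambda\in[0,1]$, the OMVTR strategy minimizes
$$J_\lambda(\pi)=\lambda E^R(\pi)+(1-\lambda)\mathrm{Var}^R(\pi),$$
and $J^*_\lambda$ is the minimum. A planning call at $q\in\mathbb R^d$ returns $f(q)$ and the vector $y$ of an optimal strategy. This vector equals $\nabla f(q)$ for almost every $q$.

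The Euclidean norm is $|\cdot|$. The letters $c,C$ denote positive constants, universal unless stated otherwise. We use the following known facts.

**(F1)** Marginals and convolutions of log-concave densities are log-concave. Let $\phi$ be a log-concave density on $\mathbb R$ with mean zero, variance one and distribution function $F$. Then $F$ and $1-F$ are log-concave, $\phi\le1$, the value of $\phi$ at the median is at least $1/\sqrt{12}$, and the mass outside $[-t,t]$ is at most $Ce^{-ct}$ [14], [15].

**(F2)** If $z$ is log-concave with mean zero and identity covariance, then $\Pr(|z|\le\sqrt d/2)\le Ce^{-c\sqrt d}$ [16].

**(F3)** The maximum of $N\ge2$ standard normal variables has mean at most $\sqrt{2\log N}$. If they are independent, its variance is at most $C/\log N$ [10].

**(F4)** Let $G,G'$ be jointly Gaussian standard normal vectors with cross-covariance $\varrho I$, where $|\varrho|\le1/2$. By hypercontractivity [17], $\Pr(G\in E,\,G'\in E)\le\Pr(G\in E)^{4/3}$ for every Borel set $E$.

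## II. Regret variance in MDPs

In this section we show that the whole family of OMVTR strategies is determined by one vector. Define
$$b=\mathbb E[zf(z)],\qquad g(z)=f(z)-\mathbb Ef-b^\top z,\qquad \sigma^2=\mathbb Eg^2 .$$
The function $g$ is convex, and is orthogonal in $L^2(\mu)$ to all affine functions. Hence
$$E^R(\pi)=\mathbb Ef-r_0^\top x,\qquad \mathrm{Var}^R(\pi)=\sigma^2+|y(\pi)-b|^2. \tag{1}$$
Given an estimate $\hat b$, let $\hat\pi_\lambda$ be a strategy that solves the convex quadratic program
$$\min_{x\in\mathcal X}\ -\lambda r_0^\top x+(1-\lambda)|B^\top x-\hat b|^2. \tag{2}$$

*Lemma 2.1:* If $\eta\ge 0$ and $|\hat b-b|^2\le\eta\sigma^2$, then $J_\lambda(\hat\pi_\lambda)\le(1+\eta)J^*_\lambda$ for all $\lambda\in[0,1]$.

*Proof:* Take any $\pi$ and put $\Delta=y(\hat\pi_\lambda)-y(\pi)$. By first-order optimality, the objective of (2) at $\pi$ exceeds its minimum by at least $(1-\lambda)|\Delta|^2$. By (1), $J_\lambda$ equals that objective plus $2(1-\lambda)(\hat b-b)^\top y$ plus a constant. Thus
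$$J_\lambda(\hat\pi_\lambda)-J_\lambda(\pi)\le(1-\lambda)\big[2(\hat b-b)^\top\Delta-|\Delta|^2\big]\le(1-\lambda)|\hat b-b|^2 .$$
The regret is nonnegative, so $J^*_\lambda\ge(1-\lambda)\sigma^2$, and the claim follows. ∎

### A. Thompson sampling

*Thompson sampling* is the strategy that draws a parameter vector from $\mu$ and follows a strategy that is optimal for it. Its vector $y$ is $\mathbb E\nabla f$. The next theorem shows why the strategies returned by planning calls carry information about $b$.

*Theorem 2.2:* Thompson sampling minimizes $\mathrm{Var}^R$ for every MDP and every $r_0,B$ if and only if $\mu$ is Gaussian.

*Proof:* If $\mu$ is Gaussian, integration by parts gives $b=\mathbb E\nabla f$, and (1) applies.

Conversely, fix a unit vector $\theta$ and a number $t$, and let $\zeta=\theta^\top z$. Consider a single choice between the rewards $0$ and $\zeta-t$. The variance-minimizing probability of choosing the second is $\mathrm{Cov}(\zeta,(\zeta-t)_+)$. This lies in $[0,1]$ because $(\zeta-t)_+$ and $\zeta-(\zeta-t)_+$ are both nondecreasing in $\zeta$. Therefore, for all $t$,
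$$\Pr(\zeta>t)=\mathbb E[\zeta(\zeta-t)_+]=\int_t^\infty h(s)\,ds,\qquad h(s)=\mathbb E[\zeta\mathbf 1(\zeta>s)].$$
So the continuous function $h$ is the density of $\zeta$, and its definition gives $h'(s)=-sh(s)$. Every $\theta^\top z$ is thus standard normal. ∎

## III. Planning complexity

This section gives lower bounds. They hold already for $\lambda=0$, where the problem is to minimize (1) over $y\in\mathcal Y$.

*Definition 3.1:* An *$n$-call method* is given $\mu$ and the feasible set $\mathcal Y$. It makes $n$ planning calls at arbitrary points, possibly adaptive and random, and outputs $\hat y\in\mathcal Y$. It is *$\epsilon$-accurate* on an MDP if, with probability at least $2/3$, the strategies with $y(\pi)=\hat y$ satisfy $\mathrm{Var}^R(\pi)\le(1+\epsilon)J_0^*$.

Minimizing the empirical variance over sampled scenarios is such a method. So is solving (2) with any estimate of $b$ obtained from the calls.

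*Theorem 3.2:* For every $K\geq1$ there are $c_K>0$ and $d_K$ with the following property. Let $\mu$ be log-concave on $\mathbb R^d$ with $d\ge d_K$, and let $\kappa\in[\sqrt d,d]$ satisfy $\mathrm{Var}|z|\le Kd/\kappa^2$. If $e^{-c_K\sqrt d}\le\epsilon\le1$, then an $n$-call method that is $\epsilon$-accurate on all MDPs has $n\ge c_K\kappa/\epsilon$.

*Corollary 3.3:* In this range of $\epsilon$, every independent log-concave prior requires $\Omega(\sqrt d/\epsilon)$ calls. The uniform prior on a ball, that is, on an ellipsoid of rewards, requires $\Omega(d/\epsilon)$.

*Proof:* In the first case $\mathrm{Var}|z|\le\mathbb E(|z|-\sqrt d)^2\le\mathrm{Var}(|z|^2)/d\le C$ by (F1). In the second case the ball has radius $\sqrt{d+2}$, and $\mathrm{Var}|z|=d/(d+1)^2$. ∎

The first bound is matched in Section IV. The second is matched by [3] together with Lemma 2.1.

The instances behind Theorem 3.2 have about $e^\kappa$ actions. The next theorem shows that small MDPs are almost as hard. Its proof is in Appendix II.

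*Theorem 3.4:* For every $\delta\in(0,1/2)$ there are $c_\delta,C_\delta>0$ such that the following holds for all large $d$, all independent log-concave priors and all $\epsilon\in(0,1]$. An $n$-call method that is $\epsilon$-accurate on all MDPs with at most $d^{C_\delta}$ states and actions has $n\ge c_\delta\min\{d,\ d^{1/2-\delta}/\epsilon\}$.

### A. Random networks

Both theorems use one construction. Take an acyclic source-sink network whose paths all have $k$ edges, and place $N$ copies of it in parallel. This is a deterministic MDP whose actions are the edges. Edge $e$ has reward $w_e^\top z$, where
$$w_e=a+v_e$$
and $a$ and all the $v_e$ are independent standard normal vectors in $\mathbb R^d$. Let $M$ denote the maximal path weight in the whole network when the edges have independent standard normal scalar weights.

*Lemma 3.5:* Let $\mu$ be log-concave. There is a deterministic vector $b_0$ such that, in expectation over the random network,
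$$\mathbb E\sigma^2\le d\,\mathrm{Var}M+(\mathbb EM)^2\,\mathrm{Var}|z|, \tag{3}$$
$$\mathbb E|b-ka-b_0|^2\le Ckd\,\big(N^{-1/3}+e^{-c\sqrt d}\big). \tag{4}$$

*Proof:* We have $f(z)=ka^\top z+h(z)$, where $h(z)$ is the maximal path weight for the edge weights $v_e^\top z$. Hence $\sigma^2\le\mathrm{Var}_z\,h$. As a function of $(v,z)$, the variable $h(z)$ is distributed as $|z|M$ with $M$ independent of $z$. Its total variance is the right side of (3), and this bounds $\mathbb E\,\mathrm{Var}_z\,h$.

Next, $b-ka=\mathbb E_z[zh(z)]$ is a Lipschitz function of $v$. Let $b_0$ be its mean. Its Jacobian in $v_e$ is $\mathbb E_z[zz^\top\mathbf 1(e\in\Gamma(z))]$, where $\Gamma(z)$ is the almost surely unique optimal path. With $z'$ an independent copy of $z$, the Gaussian Poincaré inequality gives
$$\mathbb E|b-ka-b_0|^2\le\mathbb E\big[(z^\top z')^2\,\#(\Gamma(z)\cap\Gamma(z'))\big].$$
The intersection has at most $k$ edges, and is empty unless both paths lie in the same copy.

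Fix $z,z'$ and let $\varrho$ be the cosine of their angle. The vectors $(v_e^\top z/|z|)_e$ and $(v_e^\top z'/|z'|)_e$ have cross-covariance $\varrho I$, and each copy is optimal with probability $1/N$. If $|\varrho|\le1/2$, then by (F4) the two paths lie in the same copy with probability at most $N\cdot N^{-4/3}$. Since $\mathbb E(z^\top z')^2=d$, such pairs contribute at most $kdN^{-1/3}$.

If $|\varrho|>1/2$, then either $|z|\le\sqrt d/2$ or $|z^\top z'|/|z'|\ge\sqrt d/4$. By (F1) and (F2) this has probability at most $Ce^{-c\sqrt d}$. Also $\mathbb E(z^\top z')^4\le Cd^2$ by (F1). The Cauchy–Schwarz inequality now yields (4). ∎

The next lemma shows that knowing $\mathcal Y$ does not help.

*Lemma 3.6:* Suppose $\Pr(\sigma\le s)\ge0.95$, where $s>0$, and let $\epsilon\le1$. Suppose an $n$-call method is $\epsilon$-accurate on all MDPs obtained from these networks by adding $2d$ actions. Then some estimator $\hat y$, using only $n$ calls to the random network, satisfies $\Pr(|\hat y-b|\le3\sqrt\epsilon\,s)\ge0.6$.

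*Proof:* Add actions from the source directly to the sink, with rewards $-H\pm Rz_i$ for $i=1,\dots,d$. The optimal value becomes $\tilde f=\max\{f,\,R\|z\|_\infty-H\}$.

Choose the constant $R$ so large that, with probability at least $0.995$, the $\ell_1$ ball of radius $R$ contains both $\mathcal Y$ and the Euclidean ball of radius $s$ about $b$. The new feasible set is then exactly this $\ell_1$ ball. By dominated convergence, we can next choose $H$ so that $\|\tilde f-f\|_{L^2(\mu)}\le\sqrt\epsilon s$ with probability at least $0.995$.

Run the method with the $\ell_1$ ball as its feasible set. Each call to the enlarged MDP can be answered from one call to the network. Suppose that both events above hold and that $\sigma\le s$. Since $b^\top z$ and $g$ are orthogonal projections of $f$, the corresponding quantities for $\tilde f$ satisfy $|\tilde b-b|\le\sqrt\epsilon s$ and $\tilde\sigma\le2s$. In particular $\tilde b$ is feasible. By (1), an accurate output then has $|\hat y-\tilde b|\le2\sqrt\epsilon s$. All of this happens with probability at least $2/3-0.06>0.6$. ∎

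### B. Proof of Theorem 3.2

Let $k=1$ and $N=\lceil e^\kappa\rceil$, with a single edge in each copy. A call at $q$ reveals the index and the vector $w_j$ that maximize $w_j^\top q$, with ties broken by index. We answer a call at $0$ as a call at some fixed nonzero point. We begin with a lemma on what the calls reveal about $a$.

*Lemma 3.7:* If $1\le n\le N/8$, then every estimator $\hat a$ based on $n$ adaptive calls satisfies $\Pr(|\hat a-a|\le\rho)\le C\rho\sqrt{n/d}$ for all $\rho>0$.

*Proof:* We may fix the internal randomness of the estimator. Let $\mathcal G$ be the $\sigma$-field generated by $a$ and the answers, and let $U$ be the set of revealed indices.

Up to null sets, a given sequence of answers occurs exactly when the revealed vectors take their stated values and every other $w_j$ lies in the polyhedron
$$\{w:\ w^\top q\le f(q)\text{ for all queried }q\}.$$
Therefore, given $\mathcal G$, the vectors $v_j$ with $j\notin U$ are independent and identically distributed. Let $\bar v$ be their conditional mean, and let $V=\mathbb E[\sum_jv_j\mid\mathcal G]$. Then
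$$\mathbb E\Big[\big|\textstyle\sum_jv_j\big|^2\,\Big|\,\mathcal G\Big]=|V|^2+\sum_{j\notin U}\big(\mathbb E[|v_j|^2\mid\mathcal G]-|\bar v|^2\big).$$
Unconditionally, $\mathbb E|\sum_jv_j|^2=\mathbb E\sum_j|v_j|^2$. Taking expectations thus gives
$$\mathbb E|V|^2=\mathbb E\sum_{j\in U}|v_j|^2+\mathbb E\big[(N-\#U)|\bar v|^2\big].$$

Let $Q=\mathbb E\max_j|v_j|^2$. From $\mathbb Ee^{|v_j|^2/4}=2^{d/2}$ we get $Q\le4\log N+2d\le Cd$. Since $(N-\#U)\bar v=V-\sum_{j\in U}v_j$,
$$\mathbb E|V|^2\le nQ+\frac{2\,\mathbb E|V|^2+2n^2Q}{N-n}.$$
As $N-n\ge7n$, it follows that $\mathbb E|V|^2\le4nQ\le Cnd$.

Now let $\xi=\sum_jv_j-a$. This Gaussian vector has covariance $(N+1)I$ and is uncorrelated with every $w_j$, so it is independent of $(w_1,\dots,w_N)$. Moreover,
$$\hat a-a=\Big(\hat a-\frac{\sum_jw_j}{N+1}\Big)+\frac{\xi}{N+1},$$
and the term in parentheses is a function of the $w_j$.

Let $\psi$ be the projection onto the ball of radius $\rho$ about the origin. Its divergence is $d$ inside the ball and nonnegative outside. Gaussian integration by parts in $\xi$ gives
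$$d\,\Pr(|\hat a-a|\le\rho)\le\mathbb E\,(\mathrm{div}\,\psi)(\hat a-a)=\mathbb E[\psi(\hat a-a)^\top\xi].$$
Because $\hat a-a$ is $\mathcal G$-measurable, the right side equals $\mathbb E[\psi(\hat a-a)^\top(V-a)]\le C\rho\sqrt{nd}$. ∎

We return to the theorem, and let constants depend on $K$. By (3) and (F3), $\mathbb E\sigma^2\le Cd/\kappa$. By Markov's inequality, Lemma 3.6 applies with $s^2=Cd/\kappa\ge1$. If $c_K$ is small and $d$ is large, (4) shows that $|b-a-b_0|\le\sqrt\epsilon s$ with probability at least $0.9$. The estimator $\hat a=\hat y-b_0$ is therefore within $4\sqrt\epsilon s$ of $a$ with probability at least $1/2$.

If $n\le N/8$, Lemma 3.7 gives $1/2\le C\sqrt{\epsilon n/\kappa}$, which is the claim. Otherwise $n>e^\kappa/8\ge c_K\kappa/\epsilon$, because $\epsilon\ge e^{-c_K\kappa}$. ∎

Theorem 3.2 also holds when each parameter is simply the reward of its own state. Replace an action with reward $t+w^\top z$ by one that pays $t/(2dR)$ and moves to state $i$ with probability $(1+w_i/R)/(2d)$. State $i$ pays $z_i$, and the remaining probability goes to a state that pays nothing. In this two-step MDP every regret is divided by $2dR$.

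## IV. Algorithm for finding the OMVTR strategy

Throughout this section the prior is independent log-concave. Let $z_i$ have density $\phi_i$, positive on the open interval $\Omega_i$, and distribution function $F_i$. Its *Stein kernel* is
$$\tau_i(t)=\frac1{\phi_i(t)}\int_t^\infty s\,\phi_i(s)\,ds\ \ge 0 .$$
Integration by parts [5] gives $\mathbb E[z_ih(z)]=\mathbb E[\tau_i(z_i)\,\partial_ih(z)]$ for Lipschitz $h$. In particular,
$$\mathbb E\,\tau_i(z_i)=1,\qquad\mathbb E[\tau_i(z_i)\,\partial_ig(z)]=0. \tag{5}$$

So $b_i$ is a weighted average of $\partial_if$, and one planning call supplies a sample for all $d$ averages. The difficulty is that the variance of these samples is governed by $\nabla g$, whereas Lemma 2.1 requires an error that is small compared with $g$ itself. We use convexity to compare the two, under a modified sampling distribution.

### A. The sampling distribution

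Define on $\Omega_i$
$$m_i(t)=\frac{\min\{F_i(t),1-F_i(t)\}}{\phi_i(t)},\qquad\chi_i^\pm(t)=t\pm\frac{m_i(t)}4 .$$
The following lemma is proved in Appendix I.

*Lemma 4.1:* We have $m_i\le\sqrt3$ and $\tau_i(t)^2\le4(1+t^2)m_i(t)^2$. Each map $\chi_i^\pm$ is increasing, sends $\Omega_i$ into itself, and carries $\phi_i$ to a density that is at most $5\phi_i$.

Let
$$u(t)=\frac{1+t^2}{5\sqrt d},\qquad p(t)=\frac{\min\{1,u(t)\}}{10}.$$
Given $z\sim\mu$, we form a random point $z'$ coordinate by coordinate, independently. With probability $1-p(z_i)$ we keep $z_i'=z_i$. Otherwise we set $z_i'=\chi^\pm_i(z_i)$ with a uniformly random sign. Thus on the order of $\sqrt d$ coordinates move.

Let $L_i\phi_i$ be the density of $z_i'$, which is given by a one-dimensional change of variables. A move has length less than $1/2$, so it changes $p$ by a factor of at most $2$. By Lemma 4.1, the moved mass has density at most $10p\,\phi_i$. We can therefore fix a version of $L_i$ such that
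$$1-p\le L_i\le1+9p\quad\text{on }\Omega_i. \tag{6}$$

Define
$$L(z)=\prod_iL_i(z_i),\qquad D(z)=\prod_i\big(1+u(z_i)^2\big),\qquad W=(1+L)D,$$
and let $Z=\mathbb EW$. We have $\mathbb Eu(z_i)^2\le C/d$ by (F1), while $\mathbb EL_i=1$ and $L_i\le2$. Hence
$$Z\le(1+C/d)^d+(1+2C/d)^d,$$
which is bounded by a universal constant.

The sampling distribution is $\nu=(W/Z)\,\mu$. It is a mixture of two product distributions, and it does not depend on the MDP.

### B. A reverse Poincaré inequality

*Theorem 4.2:* Every convex $h:\mathbb R^d\to\mathbb R$ satisfies
$$\mathbb E\Big[\frac1{W(z)}\sum_{i=1}^d\tau_i(z_i)^2\big(\partial_ih(z)\big)^2\Big]\le C\sqrt d\ \mathbb Eh(z)^2 .$$

*Proof:* Write $p_i,u_i,m_i,\tau_i$ for the values of these functions at $z_i$. Let $I$ be the set of coordinates that move. Given $z$ and $I$, let $\Lambda$ be the maximum of $L(z')$ over all choices of signs.

By convexity, $\nabla h(z)^\top(z'-z)\le h(z')-h(z)$. Since $\Lambda\ge L(z')$ and $z'$ has law $L\mu$,
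$$\mathbb E\frac{\big(\nabla h(z)^\top(z'-z)\big)_+^2}{1+\Lambda}\le2\,\mathbb E\frac{h(z')^2}{1+L(z')}+2\,\mathbb Eh(z)^2\le4\,\mathbb Eh^2. \tag{7}$$

Given $z$ and $I$, the number $\Lambda$ is fixed. The inner product in (7) is symmetric, with variance $\sum_{i\in I}m_i^2(\partial_ih)^2/16$, and its positive part carries half of this. Averaging over $I$ and using Jensen's inequality, the left side of (7) is at least
$$\frac1{32}\,\mathbb E\sum_i\frac{p_im_i^2(\partial_ih)^2}{1+\mathbb E[\Lambda\mid z,\,i\in I]}. \tag{8}$$

We next bound the denominator. We have $\Lambda=\prod_j\Lambda_j$, where the factors are independent given $z$. If $j\notin I$, then $\Lambda_j=L_j(z_j)$. If $j\in I$, then $\Lambda_j\le1+18p_j$ by (6), and in particular $\Lambda_j\le4L_j(z_j)$. Using $L_j(z_j)\ge1-p_j\ge0.9$,
$$\mathbb E[\Lambda_j\mid z]\le L_j(z_j)+19p_j^2\le L_j(z_j)\big(1+0.22\min\{1,u_j^2\}\big)\le L_j(z_j)\sqrt{1+u_j^2}.$$
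Multiplying over the coordinates gives
$$1+\mathbb E[\Lambda\mid z,\,i\in I]\le4(1+L(z))\sqrt{D(z)}. \tag{9}$$

Finally, by Lemma 4.1,
$$\tau_i^2\le20\sqrt d\,u_im_i^2=200\sqrt d\,\max\{1,u_i\}\,p_im_i^2\le200\sqrt d\,\sqrt{D(z)}\,p_im_i^2. \tag{10}$$
Substituting (9) and (10) into (8) and comparing with (7) proves the theorem. ∎

### C. The algorithm

*Algorithm 4.3:*

1. **Sample.** Draw $z^1,\dots,z^n$ independently from $\nu$, and set $\omega_{ji}=Z\,\tau_i(z^j_i)/W(z^j)$. If $\sum_j\omega_{ji}<n/2$ for some $i$, discard the batch and draw again.
2. **Plan.** Make a planning call at each $z^j$, obtaining $y^j$.
3. **Average.** Set $\hat b_i=\sum_j\omega_{ji}\,y^j_i\big/\sum_j\omega_{ji}$ for each $i$.
4. **Optimize.** For any desired $\lambda$, solve (2) and return $\hat\pi_\lambda$.

*Theorem 4.4:* There is a universal constant $C$ such that the following holds for every MDP, every independent log-concave prior and every $n\ge C\sqrt d$. Step 1 accepts each batch with probability at least $1/2$, and
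$$J_\lambda(\hat\pi_\lambda)\le(1+\eta)J_\lambda^*\quad\text{for all }\lambda\in[0,1],$$
where the random variable $\eta\ge0$ satisfies $\mathbb E\eta\le C\sqrt d/n$. In particular, for $\epsilon\le 1$, $\lceil3C\sqrt d/\epsilon\rceil$ planning calls give a factor $1+\epsilon$ with probability at least $2/3$.

*Proof:* Consider a batch before the acceptance test. The weights are nonnegative, and $\mathbb E\omega_{ji}=1$ by (5). Since $W\ge1$, Lemma 4.1 gives $\mathbb E\omega_{ji}^2\le Z\,\mathbb E_\mu\tau_i^2\le24Z$. Chernoff's bound, with $e^{-t}\le1-t+t^2/2$ for $t\ge0$, yields
$$\Pr\Big(\sum_j\omega_{ji}<n/2\Big)\le e^{-n/(192Z)}.$$
For $n\ge C\sqrt d$ this is at most $1/(2d)$, and a union bound proves the first claim.

Almost surely $y^j=b+\nabla g(z^j)$. On an accepted batch, therefore,
$$|\hat b-b|^2\le\frac4{n^2}\sum_i\Big(\sum_j\omega_{ji}\,\partial_ig(z^j)\Big)^2 .$$
Before the test, the terms of each inner sum are independent, and they have mean zero by (5). Conditioning on acceptance at most doubles the expectation of a nonnegative variable. Hence
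$$\mathbb E|\hat b-b|^2\le\frac{8Z}{n}\,\mathbb E_\mu\Big[\frac1W\sum_i\tau_i^2(\partial_ig)^2\Big]\le\frac{C\sqrt d}{n}\,\sigma^2,$$
by Theorem 4.2 applied to the convex function $g$. Now use Lemma 2.1 with $\eta=|\hat b-b|^2/\sigma^2$, or with $\eta=0$ if $\sigma=0$. The last claim is Markov's inequality. ∎

For a Gaussian prior $\tau_i\equiv1$, so $\hat b$ is a convex combination of the $y^j$. When $\lambda=0$, Step 4 is then unnecessary. A randomization over the $O(\sqrt d/\epsilon)$ strategies found in Step 2 already has nearly minimal regret variance.

## V. Conclusion

We determined how many MDPs must be solved to approximate the OMVTR strategy within a factor $1+\epsilon$. For every independent log-concave prior the number is of order $\sqrt d/\epsilon$, with the lower bound valid for large $d$ and $e^{-c\sqrt d}\le\epsilon\le1$. One batch of scenarios, chosen without reference to the MDP, serves all tradeoff weights. For the uniform prior on an ellipsoid the number is of order $d/\epsilon$.

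In both cases the dimension factor has the order of $\sqrt{d/\mathrm{Var}|z|}$. We do not know which quantity plays this role for a general log-concave prior, such as the uniform prior on an arbitrary polytope.

## Appendix I: Proof of Lemma 4.1

We drop the index $i$. Reflection preserves the definitions of $m$ and $\tau$, the latter because the mean is zero. So we first consider points to the right of the median.

There $m=(1-F)/\phi$ is nonincreasing, since $1-F$ is log-concave. It is locally Lipschitz, with $m'=-1-m\phi'/\phi$ almost everywhere. Log-concavity of $F$ gives $\phi'/\phi\le\phi/F$, so $m\phi'/\phi\le(1-F)/F\le1$. Thus $-2\le m'\le0$. It follows that $m$ is $2$-Lipschitz on $\Omega$ and is largest at the median, where it is at most $\sqrt3$ by (F1).

To the right of the median we also have
$$\tau(t)\phi(t)=t(1-F(t))+\int_t^\infty m\phi\le(|t|+\sqrt3)(1-F(t)).$$
Hence $\tau\le(|t|+\sqrt3)m$ on all of $\Omega$, and $\tau^2\le4(1+t^2)m^2$.

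Let $G=\min\{F,1-F\}$, so that $|(\log G)'|=1/m$. Fix $t\in\Omega$. On $\Omega\cap[\chi^-(t),\chi^+(t)]$ the function $m$ lies between $m(t)/2$ and $3m(t)/2$, so $G\ge e^{-1/2}G(t)$ there. Since $G$ tends to zero at the ends of $\Omega$, the whole segment lies in $\Omega$. On this segment,
$$\phi=G/m\ge\tfrac23e^{-1/2}\phi(t)\ge\tfrac25\phi(t).$$
Finally $(\chi^\pm)'\ge1/2$ almost everywhere. The image density at $\chi^\pm(t)$ is therefore at most $2\phi(t)\le5\phi(\chi^\pm(t))$. ∎

## Appendix II: Proof of Theorem 3.4

We need a network of polynomial size in which $M$ has small variance. The following lemma provides it.

*Lemma A.1:* Let $X$ have a log-concave density with variance $s^2$. Let $\ell\ge1$ and $\beta\ge e^{\ell+1}$ be integers. Let $X'$ be the maximum of $\beta$ independent sums, each of $\ell$ independent copies of $X$. Then $X'$ has a log-concave density, and $\mathrm{Var}X'\le C_0s^2$ for a universal $C_0\geq 1$.

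*Proof:* Assume $\mathbb EX=0$, and let $F$ be the distribution function of one sum. The density $\beta F^{\beta-1}F'$ of $X'$ is log-concave by (F1).

The function $\Psi(t)=F^{-1}(1-e^{-t})$ is increasing and concave, because its inverse $-\log(1-F)$ is increasing and convex. By (F1), $\mathbb Ee^{\pm cX/s}\le e$ for some $c$. Chernoff's bound then gives $|\Psi(t)|\le Cs(\ell+t)$ for $t\ge\log2$.

The variable $X'$ is distributed as $\Psi$ applied to the maximum of $\beta$ independent standard exponential variables. The lower and upper quartiles $t_1,t_3$ of that maximum lie in $[\log\beta-\frac12,\log\beta+\frac32]$. By concavity, and since $\log\beta\ge\ell+1\ge2$,
$$\Psi(t_3)-\Psi(t_1)\le2\,\frac{\Psi(t_1)-\Psi(\log2)}{t_1-\log2}\le Cs .$$
The left side is the interquartile range of $X'$. By the bound $\phi\le1$ in (F1), it is at least half the standard deviation of $X'$. ∎

Constants may now depend on $\delta$. We may assume $1\le n\le d/2$. We may also assume $\epsilon\ge1/d$, since the claimed bound is the same for all smaller $\epsilon$.

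**Step 1: the network.** Choose an integer $\ell\ge2$ with $\ell^\delta\ge C_0$, and let $\beta=\lceil e^{\ell+1}\rceil$. Let $\mathcal N_0$ be a single edge. Let $\mathcal N_{i+1}$ consist of $\beta$ parallel chains, each made of $\ell$ copies of $\mathcal N_i$ in series. Take the largest $j$ with $k=\ell^j\le\sqrt d$, and use $N=d^6$ parallel copies of $\mathcal N_j$ in Section III-A. The number of edges is $N(\beta\ell)^j$, which is polynomial in $d$.

Apply Lemma A.1 once for each level, and once more with $\ell=1$ for the $N$ copies. This gives $\mathrm{Var}M\le C_0^{j+1}\le C_0d^\delta$. There are $N\beta^{(k-1)/(\ell-1)}\le e^{Ck}$ paths, each of variance $k$, so $0\le\mathbb EM\le Ck$ by (F3). Since $\mathrm{Var}|z|\le C$, inequality (3) gives $\mathbb E\sigma^2\le Cd^{1+\delta}$.

**Step 2: an accurate method estimates $a$.** Lemma 3.6 applies with $s^2=Cd^{1+\delta}$, and $\epsilon s^2\ge1$. The right side of (4) tends to zero as $d$ grows. Hence, with probability at least $1/2$, the estimator $\hat a=(\hat y-b_0)/k$ is within $\rho=4\sqrt\epsilon s/k$ of $a$.

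**Step 3: few calls cannot estimate $a$.** We give the estimator additional information. A call at $q$ first reveals $w_e^\top q$ for every edge, and then reveals the whole vector $w_e$ for each edge of the optimal path. Each observation is a linear functional of a Gaussian vector, selected on the basis of earlier observations. By successive conditioning, the posterior is the same as if these functionals had been fixed in advance.

The orthogonal complement of the queried points has dimension at least $d/2$. On this subspace, the only observations are the components of at most $nk$ vectors $a+v_e$. The corresponding component of $a$ therefore has a Gaussian posterior whose covariance is a multiple of the identity, the multiple being at least $1/(1+nk)$. A centered ball has the largest Gaussian measure among its translates, so
$$\tfrac12\le\Pr(|\hat a-a|\le\rho)\le\Pr\big(|G|^2\le(1+nk)\rho^2\big),$$
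where $G$ is standard normal in dimension $\lceil d/2\rceil$. For large $d$ this forces $(1+nk)\rho^2\ge d/4$. Since $k>\sqrt d/\ell$, we conclude that $n\ge ck\,d^{-\delta}/\epsilon\ge c_\delta d^{1/2-\delta}/\epsilon$. ∎
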